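\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[Exponential loss with high probability]{Randomly Pivoted Partial Cholesky: $k$ pivots can be exponentially suboptimal with high probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} We compare $k$ steps of the partial Cholesky algorithm, with pivots drawn proportionally to the $\beta$-th power of the diagonal, to the best approximation of rank $k$. Greedy pivoting ($\beta = \infty$) can lose a factor exponential in $k$. We show that no other value of $\beta$ avoids this, not even on a typical run. For every large $k$ there is one positive-definite $2k \times 2k$ matrix on which each $0 \leq \beta \leq \infty$, as well as Steinerberger's alternating rule, loses a factor $e^{ck}$ with probability at least $1 - 4/k$. For fixed $0 < \beta < \infty$, such examples exist in dimension $(1+\varepsilon)k$ but not in dimension $k + o(k)$. We also show that the $p$-th moment of the loss in the Schatten $p$-norm is bounded independently of the matrix exactly when $\beta \geq p$.
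\end{abstract}

\maketitle

\section{Introduction}
\subsection{Pivoting rules.} Let $A \in \mathbb{R}^{n \times n}$ be symmetric and positive-definite (spd) with eigenvalues $\lambda_1 \geq \dots \geq \lambda_n$. The partial Cholesky algorithm starts from the residual $M^{(0)} = A$. In step $t$ it selects a pivot $s = s_t$ and uses the $s$-th row of the residual to form
$$ M^{(t)} = M^{(t-1)} - \frac{(M^{(t-1)}_{s})^T M^{(t-1)}_{s}}{M^{(t-1)}_{ss}}.$$
After $k$ steps, $A - M^{(k)}$ is an approximation of rank $k$. The \emph{Gibbs rule} with exponent $\beta$, described by Chen-Epperly-Tropp-Webber \cite{chen}, draws the pivot from the unused indices with
$$ \mathbb{P}(s_t = i) \qquad \mbox{proportional to} \qquad \big(M^{(t-1)}_{ii}\big)^{\beta}.$$
Thus $\beta = 0$ is uniform sampling, $\beta = 1$ is the usual randomly pivoted Cholesky algorithm, and $\beta = \infty$ is greedy pivoting, where we allow ties to be broken in any way. A \emph{schedule} uses a new exponent in each step, which may depend on $A$ and on the earlier pivots.

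Steinerberger \cite{stein} asked which exponent one should use. He proved that $\beta = 2$ contracts the Frobenius norm,
\begin{equation} \label{eq:stein}
\mathbb{E} \|M^{(1)}\|_F^2 \leq \left(1 - \frac1n\right) \|A\|_F^2,
\end{equation}
and raised the question of whether $\beta \geq p$ is sufficient for fast decay of the Schatten $p$-norm. He also proposed the \emph{alternating rule}, the schedule that switches between $\beta = \infty$ and $\beta = 0$ after every step, as protection against a wrong choice of $\beta$.

\subsection{Comparison with the best approximation.} A natural way to strengthen \eqref{eq:stein} is to compare $M^{(k)}$ with the error of the best approximation of rank $k$. In the trace norm that error is
$$ \tau_k(A) = \sum_{j > k} \lambda_j.$$
Good pivots always exist: some choice achieves $\tr M^{(k)} \leq (k+1) \tau_k(A)$, see \cite{drvw}. Greedy pivoting need not find them. On Kahan's matrix it loses a factor of order $4^k$, already for $n = k+1$ (see \cite{higham, kahan}). For $\beta = 1$ one has \cite[Lemma 5.5]{chen}
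\begin{equation} \label{eq:doubling}
\mathbb{E} \tr M^{(k)} \leq 2^k \, \tau_k(A).
\end{equation}
Kahan's example leads the algorithm along one particular sequence of pivots, and an expectation can be large because of very rare events. One might therefore hope that, for a suitable $\beta$, a typical run is much better than \eqref{eq:doubling} on every matrix. We show that the exponential loss persists, and that randomness removes it only when nearly all indices are used as pivots.

\section{Results}
\subsection{One matrix for all exponents.} Our main result is the following example.

\begin{theorem} \label{thm:main}
There is a universal $c > 0$ such that, for every sufficiently large $k$, there is an spd matrix $A \in \mathbb{R}^{2k \times 2k}$ with
$$ \mathbb{P}\left( \|M^{(k)}\|_{\op} \geq e^{ck} \, \tau_k(A) \right) \geq 1 - \frac{4}{k}$$
under each of the following pivoting rules:
\begin{enumerate}
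\item the Gibbs rule with any fixed exponent $0 \leq \beta \leq \infty$,
\item the alternating rule,
\item any schedule with exponents in $[1, \infty]$.
\end{enumerate}
\end{theorem}

The operator norm is the smallest Schatten norm and the trace norm is the largest, so the loss occurs in all of them at once. In particular, \eqref{eq:stein} cannot be upgraded to a bound saying that $k$ steps come within a factor $e^{o(k)}$ of the best Frobenius error of rank $k$. This remains so if one allows an additional polynomial factor in $n$, asks for success in only one run out of a hundred, and tunes $\beta$ to the matrix.

The constant $c$ we obtain is tiny and the matrix is extremely ill-conditioned. The Theorem is also specific to taking $k$ steps for rank $k$: for $\beta = 1$, sufficiently many additional steps remove the loss \cite{chen, epperly}.

\subsection{The role of the dimension.} Unlike Kahan's example, the matrix in Theorem~\ref{thm:main} has many more than $k+1$ rows. This is necessary. The loss that can be forced on a typical run is governed by the ratio of used to unused indices.

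\begin{theorem} \label{thm:dim}
Let $0 < \beta < \infty$ be fixed. There are $c, C, R_0 > 0$, depending only on $\beta$, such that the following holds for the Gibbs rule whenever $n > k$ and
$$ R = \frac{k}{n-k} \geq R_0.$$
\begin{enumerate}
\item For some spd $A \in \mathbb{R}^{n \times n}$, with probability at least $1 - 1/k$,
$$ \|M^{(k)}\|_{\op} \geq \exp\left( \frac{c k}{\log R} \right) \tau_k(A).$$
\item For every spd $A \in \mathbb{R}^{n \times n}$, with probability at least $1 - e^{-\sqrt{k}}$,
$$ \tr M^{(k)} \leq \exp\left( \frac{C k (\log \log R)^2}{\log R} \right) \lambda_{k+1}.$$
\end{enumerate}
\end{theorem}

The two exponents agree up to a factor of order $(\log\log R)^2$, which we have not been able to remove. If $n - k = o(k)$, every finite positive exponent has a subexponential loss with high probability and thus beats the worst case of greedy pivoting. If $n - k$ is a fixed fraction of $k$, however small, the exponential loss returns.

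\subsection{The condition $\beta \geq p$.} It remains to see what can be guaranteed in general. We write $\|\cdot\|_p$ for the Schatten $p$-norm.

\begin{theorem} \label{thm:upper}
Let $1 \leq k < n$ and $1 \leq p < \infty$. If $p \leq \beta < \infty$, then every spd $A \in \mathbb{R}^{n \times n}$ satisfies
$$ \left( \mathbb{E} \|M^{(k)}\|_p^p \right)^{1/p} \leq 2^{(2 - 1/\beta) k} \, (n-k)^{1 - 1/\beta} \Big( \sum_{j > k} \lambda_j^p \Big)^{1/p}.$$
If $0 \leq \beta < p$, no such inequality holds with a factor independent of $A$.
\end{theorem}

The base interpolates between the $2$ in \eqref{eq:doubling} and the classical $4$ for $\beta = \infty$ \cite{higham}. For Steinerberger's rule $\beta = 2$ we obtain
$$ \mathbb{E} \|M^{(k)}\|_F^2 \leq 8^k (n-k) \sum_{j > k} \lambda_j^2.$$
If fast decay is understood as decay relative to the best approximation, this answers his question about $\beta \geq p$ affirmatively (we make no claim about the analogue of \eqref{eq:stein}). By Markov's inequality, it also shows that Theorem~\ref{thm:main} is sharp up to the value of $c$. We do not know the optimal base.

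\subsection{Related results.} The question of whether $2^k$ in \eqref{eq:doubling} can be replaced by a polynomial is among those whose resolution is described by Colbrook-Stepaniants \cite{colbrook}. That question concerns expectations, and we are not aware of an earlier exponential lower bound for random Cholesky pivots that holds with probability tending to 1. Epperly \cite{epperly} and Divan-Gilles \cite{divan} give strong bounds for $\beta = 1$ with additional steps or under assumptions on eigenvalue decay. Other exponents are discussed in \cite[Section 4.4]{thesis}, and Gilles-Wilber \cite{gilles} prove an analogue of \eqref{eq:doubling} for LU. In terms of Gram vectors, the Gibbs rule is the adaptive sampling used by Deshpande-Varadarajan \cite{dv} for $\ell^{2\beta}$ subspace approximation, where $k$ steps are shown to lose at most a factor $2^{\mathcal{O}(k \log k)}$. Our proof of Theorem~\ref{thm:upper} follows the induction on the rank that underlies \eqref{eq:doubling}.

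The closest relative of our lower bounds is the work of Shah-Urschel \cite{shah} on entry growth in Gaussian elimination. It includes randomized partial pivoting, the process to which we reduce our problem in \S 3.1. We claim no priority for the instability of that process as such, and we do not use their results. The idea of building a reliable device from unreliable parts goes back to von Neumann \cite{neumann}.

\section{Proofs}

The example is built in three stages. We first show that Cholesky pivoting on a strongly graded matrix becomes row pivoting in a linear system. We then write down a recurrence which multiplies its input by a large factor unless the pivots fall too far behind. At a fixed rate of growth they eventually do, so one recurrence is not enough. We therefore equip it with a spare equation, which sets the output to zero in case of failure, and connect many copies in such a way that a failed copy is bypassed. This last step is iterated across scales.

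\subsection{From Cholesky to elimination.}
Let $L \in \mathbb{R}^{n \times r}$ have rank $r$ and write $[t] = \{1, \dots, t\}$. We select rows of $L$ as in Gaussian elimination. Suppose a set $S$ of $t - 1$ rows has been selected and $L_{S, [t-1]}$ is invertible. The \emph{active column} $\ell \in \mathbb{R}^n$ in step $t$ is the unique vector that vanishes on $S$ and differs from the $t$-th column of $L$ by a combination of the earlier columns. It is nonzero and, for $i \notin S$,
$$ |\ell_i| = \frac{|\det L_{S \cup \{i\}, [t]}|}{|\det L_{S, [t-1]}|}.$$
A \emph{row rule} assigns to each such history a probability vector $\pi$ from which the next row is drawn. For $0 < q < \infty$ and $q \leq Q \leq \infty$, the rule belongs to the class $\mathcal{P}(q,Q)$ if it always satisfies
\begin{equation} \label{eq:class}
 \left| \frac{\ell_i}{\ell_j} \right|^Q \pi_j \leq \pi_i \leq \left| \frac{\ell_i}{\ell_j} \right|^q \pi_j \qquad \mbox{whenever} \quad |\ell_i| < |\ell_j|,
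\end{equation}
where the left-hand side is 0 if $Q = \infty$. This implies
\begin{equation} \label{eq:small}
\pi_i \leq |\ell_i / \ell_j|^q \qquad \mbox{for all $i,j$ with } \ell_j \neq 0.
\end{equation}
In particular, rows with $\ell_i = 0$ are never selected, and after $r$ steps the selected rows form an invertible matrix $L_S$.

\begin{lemma} \label{lem:transfer}
Let $v \in \mathbb{R}^n$, let $E$ be a positive diagonal matrix and set
$$ A = L \diag(\Lambda^r, \dots, \Lambda^2, \Lambda) L^T + v v^T + E.$$
Let $0 < b < B \leq \infty$, let $G, \delta > 0$ and let $f$ be a row such that, for every row rule in $\mathcal{P}(2b, 2B)$,
$$ \mathbb{P}\left( |v_f - L_f L_S^{-1} v_S| \geq G \right) \geq 1 - \delta.$$
If $\Lambda$ is sufficiently large, then for every schedule with exponents in $[b,B]$ the following has probability at least $1 - 2\delta$: the first $r$ Cholesky pivots of $A$ form a set $S$ with $L_S$ invertible, and $M^{(r)}_{ff} \geq G^2/2$.
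\end{lemma}

\begin{proof}
The Cauchy-Binet formula gives, for $|S| = t \leq r$,
$$ \det A_{S,S} = \Lambda^{r + (r-1) + \dots + (r-t+1)} \left( (\det L_{S,[t]})^2 + \mathcal{O}(1/\Lambda) \right).$$
The diagonal entries of the residual are ratios of consecutive principal minors. Hence, after any history $S$ of length $t-1$ with $L_{S,[t-1]}$ invertible,
\begin{equation} \label{eq:limit}
 \Lambda^{-(r-t+1)} M^{(t-1)}_{ii} \rightarrow \ell_i^2 \qquad \mbox{as } \Lambda \rightarrow \infty.
\end{equation}
If $|S| = r$, $L_S$ is invertible and $f \notin S$, keeping a single term in the Cauchy-Binet expansion of the minor on $S \cup \{f\}$ shows that
\begin{equation} \label{eq:final}
 \liminf_{\Lambda \rightarrow \infty} M^{(r)}_{ff} \geq \frac{(\det [L \; v]_{S \cup \{f\}})^2}{(\det L_S)^2} = |v_f - L_f L_S^{-1} v_S|^2.
\end{equation}
Suppose the claim fails for a sequence $\Lambda \rightarrow \infty$ and corresponding schedules. There are finitely many histories, so along a subsequence all the probability vectors converge. If $|\ell_i| < |\ell_j|$, then by \eqref{eq:limit} the ratio $x = M^{(t-1)}_{ii}/M^{(t-1)}_{jj}$ is eventually less than 1, and every exponent in $[b,B]$ gives $x^B \pi_j \leq \pi_i \leq x^b \pi_j$. The limit is therefore a row rule in $\mathcal{P}(2b,2B)$. By \eqref{eq:final} and the assumption, the probabilities in question have lower limit at least $1 - \delta$, a contradiction.
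\end{proof}

\subsection{A recurrence.} In this subsection and the next we fix $q > 0$, put $c_0 = 10^{-4}$ and treat two cases in parallel:
$$ \mbox{(I)} \quad \mathcal{P} = \mathcal{P}(q, \infty), \ \alpha = c_0, \qquad \qquad \mbox{(II)} \quad \mathcal{P} = \mathcal{P}(q, 2q), \ \alpha = c_0/q.$$
The second case is only needed for the small exponents in Theorem~\ref{thm:main}.

Consider an overdetermined system $Lx = v$, where $L$ has full column rank. If $L_S$ is square and invertible, the \emph{gain} $g = g(S)$ is the last coordinate of $L_S^{-1} v_S$. We call $(L,v)$ an \emph{amplifier of size $m$} if $L$ has at most $m$ columns and
\begin{enumerate}
\item[(a)] $\sum_i |v_i|^q \leq 1$,
\item[(b)] one row $f$, the \emph{fuse}, is $L_f = (0, \dots, 0, m^{-4/q})$ and has $v_f = 0$,
\item[(c)] $g(S) \geq 0$ for every $S$ with $L_S$ invertible.
\end{enumerate}
For the fuse, the quantity in Lemma~\ref{lem:transfer} is $|v_f - L_f L_S^{-1} v_S| = m^{-4/q} g$. The \emph{excess} of an amplifier is the number of rows minus the number of columns.

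\begin{lemma} \label{lem:chain}
For every $m$ larger than a universal constant there is an amplifier of size $m$ and excess 1 such that, for every row rule in $\mathcal{P}$,
$$ \mathbb{P}\left( \log g \geq \frac{2 \alpha m}{\log m} \right) \geq 1 - m^{-3}.$$
\end{lemma}

\begin{proof}
Let $W = \lceil 50 \log m \rceil$. Let $T$ be the lower triangular $m \times m$ matrix whose nonzero entries are
\begin{align*}
\mbox{(I)} \qquad & T_{tt} = 2, \quad T_{t+1,t} = -\theta, \quad T_{t+2,t} = -\theta^2, && \mbox{where } \theta^{3W} = 1.1, \\
\mbox{(II)} \qquad & T_{tt} = 1, \quad T_{t+1,t} = -\theta, && \mbox{where } \theta^{3W} = e^{1/q},
\end{align*}
with $\theta > 1$. Let $L$ be $T$ with the fuse appended and let $v = (1, 0, \dots, 0)^T$. Writing $\omega = -1/2$ and solving the recurrence, we find
\begin{equation} \label{eq:inverse}
 \mbox{(I)} \quad (T^{-1})_{m, m-d} = \frac{2 + \omega^d}{6} \, \theta^d, \qquad \qquad \mbox{(II)} \quad (T^{-1})_{m,m-d} = \theta^d.
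\end{equation}
If the fuse is selected, then $g = 0$. Otherwise $g = (T^{-1})_{m1}$, which exceeds $\exp(2\alpha m/\log m)$ for large $m$. Thus $(L,v)$ is an amplifier, and we have to bound the probability of selecting the fuse. This can only happen in step $m$.

Call a time $t$ \emph{clean} if the rows selected in the first $t$ steps are $1, \dots, t$ in some order. Time 0 is clean. We claim that if $t_0$ is clean, $t_0 \leq t \leq t_0 + 2W - 2$ and $t + 2 \leq m-2$, then, given the first $t$ steps, one of the times $t+1, t+2$ is clean with probability at least $1/9$.

In case (II), the active column in step $t+1$ is supported on row $t+2$ and on the one unselected row $u \leq t+1$, where $u > t_0$. The first $m-1$ columns of $T$ are orthogonal to $(\theta^{-i})_i$, so $|\ell_u / \ell_{t+2}| = \theta^{-(t+2-u)} \geq e^{-1/q}$. By \eqref{eq:class}, row $u$ is selected with probability at least $1/(1+e^2) \geq 1/9$, and then $t+1$ is clean.

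In case (I), the active column in a step $t' \in \{t+1, t+2\}$ is supported on three unselected rows $z - a < z - a' < z$, where $z = t'+2$ and $a \leq 2W+1$. The first $m-2$ columns of $T$ are orthogonal to both $(\theta^{-i})_i$ and $((-2/\theta)^i)_i$. Hence $(\ell_{z-a}, \ell_{z-a'}, \ell_z)$ is a multiple of
$$ \left( \theta^{-a} (1 - \omega^{a'}), \ \ \theta^{-a'} (\omega^a - 1), \ \ \omega^{a'} - \omega^a \right).$$
If $a' = 1$, the first entry has modulus at least $1.5/1.1$, while the other two have modulus at most $9/8$. The oldest row $z - a$ is then selected with probability at least $1/3$. If $a' \geq 2$, the first entry has modulus at least $0.75/1.1$ and the third at most $3/8$. In either situation $\pi_z \leq \pi_{z-a}$. So with probability at least $1/2$ the newest row is not selected in step $t+1$. In that event $a' = 1$ in step $t+2$, and selecting the oldest row makes $t+2$ clean. This proves the claim.

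By the claim, a given clean time $t_0 \leq m - 2 - 2W$ is followed by $2W$ times that are not clean with probability at most $(8/9)^W \leq m^{-5}$. Outside an event of probability $m^{-4}$, there is therefore a clean time in $[m - 1 - 2W, m-2]$. The row $u$ of $T$ that is left after $m-1$ steps then satisfies $m - u \leq 2W$. In step $m$ we have $\ell_u = 1/(T^{-1})_{mu}$, so \eqref{eq:inverse} gives $|\ell_u|^q \geq 1/e$ in both cases. By \eqref{eq:small}, the fuse is selected with probability at most $e m^{-4}$. Finally, $(1+e) m^{-4} \leq m^{-3}$.
\end{proof}

\subsection{Connecting amplifiers.} The next Lemma replaces $\log m$ by a constant, at the price of more fuses.

\begin{lemma} \label{lem:series}
There is $R_0$, depending only on $q$ in case (I) and universal in case (II), such that for all $m \geq R \geq R_0$ there is an amplifier of size $m$ and excess at most $m/R$ for which every row rule in $\mathcal{P}$ gives
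$$ \mathbb{P}\left( m^{-4/q} g \geq \exp\left( \frac{\alpha m}{2 \log R} \right) \right) \geq 1 - m^{-3}.$$
\end{lemma}

\begin{proof}
Let $\gamma = \alpha/(2 \log R)$. Every largeness condition below involves only $m$ and the product $q \alpha$, which explains the dependence of $R_0$. We construct, by induction on $m \geq R$, amplifiers with
\begin{equation} \label{eq:induction}
 \mathbb{P}\left( \log g \geq \gamma (m + m^{4/5}) \right) \geq 1 - m^{-3}
\end{equation}
whose excess is 1 if $m \leq R^2$ and at most $m/R - 1$ if $m \geq 2R$. This is enough, because $\gamma m^{4/5} \geq (4/q) \log m$ when $R_0$ is large. For $R \leq m \leq R^2$ we use Lemma~\ref{lem:chain}.

\emph{The construction.} Let $m > R^2$ and set
$$ N = \lfloor m^{1/4} \rfloor, \qquad \bar m = \left\lfloor \frac{m-1}{N} \right\rfloor, \qquad \eta = m^{-8/q}.$$
Then $2R \leq \bar m < m$. Let $(\bar L, \bar v)$ be the amplifier of size $\bar m$. The new unknowns are, in this order, vectors $x^{(1)}, \dots, x^{(N)}$ and a scalar $y$. Let $y_i$ be the last coordinate of $x^{(i)}$ and define affine functions of the unknowns by
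$$ \sigma_1 = \eta, \qquad \sigma_{i+1} = \eta (\sigma_i + y_i).$$
The system $Lx = v$ consists of the blocks of equations
$$ \bar L x^{(i)} = \sigma_i \bar v \qquad (1 \leq i \leq N)$$
and a block $N+1$ with the two equations $y = \sigma_{N+1}$ and $m^{-4/q} y = 0$, where all terms containing unknowns are moved to the left. The matrix $L$ is block lower triangular and has full column rank. It has at most $N \bar m + 1 \leq m$ columns and excess at most $N(\bar m/R - 1) + 1 \leq m/R - 1$. Property (b) is clear. Property (a) follows from $v = (\eta \bar v, \eta^2 \bar v, \dots, \eta^N \bar v, \eta^{N+1}, 0)$ and $\eta^q \leq 1/2$.

\emph{The gain is nonnegative.} Let $L_S$ be invertible. Call a block balanced if $S$ contains as many of its rows as the block has unknowns. Suppose first that all blocks are balanced. Then the diagonal blocks of $L_S$ are invertible and $y_i = g_i \sigma_i$, where $g_i \geq 0$ is a gain of $(\bar L, \bar v)$. Hence $g = 0$ if $S$ contains the new fuse, and otherwise
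\begin{equation} \label{eq:product}
 g = \eta^{N+1} \prod_{i=1}^N (1 + g_i).
\end{equation}
Now suppose that $i$ is the last unbalanced block. The rows of the first $i-1$ blocks involve only the unknowns of those blocks, so $S$ cannot contain more of these rows than there are such unknowns. Thus block $i$ has too many rows in $S$. These are independent homogeneous equations in the unknowns of block $i$ and the one further quantity $\sigma_i$, and they force all of these to vanish. The later diagonal blocks of $L_S$ are square and invertible, so all later unknowns vanish too. Thus $g = 0$, and (c) holds.

\emph{The gain is usually large.} Suppose that each row selected for a column of the first $i-1$ blocks came from the block of that column. These rows vanish on all later columns. If $i \leq N$, the active columns in block $i$ are therefore those of $\bar L$, extended by zero, with one exception: the last of them also has the entries of the column of $y_i$ in the later blocks. The $q$-th powers of the moduli of these entries add up to at most $\sum_{d \geq 1} \eta^{qd} \leq 2 m^{-8}$. We speak of a \emph{leak} if one of them is selected. The fuse of block $i$ is still available in that step and has entry $\bar m^{-4/q}$. By \eqref{eq:small}, the conditional probability of a leak is at most $2 m^{-8} \bar m^4$.

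If we condition the last step on the rows of block $i$, we obtain a row rule for $\bar L$ in the class $\mathcal{P}$. (Should these rows have probability 0, we use probabilities proportional to $|\ell_j|^q$.) This does not decrease the probability of any path without a leak. So, given the past, the probability that block $i$ has no leak and $\log g_i < \gamma(\bar m + \bar m^{4/5})$ is at most $\bar m^{-3}$. If there is no leak at all, the new fuse is selected with probability at most $m^{-4}$. Outside an event of probability
$$ 2 N m^{-8} \bar m^4 + \binom{N}{2} \bar m^{-6} + m^{-4} = \mathcal{O}(m^{-4}),$$
which is at most $m^{-3}$, there is no leak, at most one $g_i$ is small and \eqref{eq:product} applies. Then
\begin{align*}
\frac{\log g}{\gamma} &\geq (N-1)(\bar m + \bar m^{4/5}) - \frac{8 (N+1) \log m}{q \gamma} \\
&\geq m + \frac12 m^{17/20} - \mathcal{O}(m^{3/4}) - \mathcal{O}\left( \frac{m^{1/4} \log^2 m}{q \alpha} \right) \geq m + m^{4/5},
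\end{align*}
which is \eqref{eq:induction}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}
\begin{proof}
Fix a universal $R \geq 4$ for which Lemma~\ref{lem:series} applies in case (II) and, with $q = 2$, in case (I). For $0 \leq j \leq \lceil \log_2 k \rceil$ let $m_j = \lfloor 2^{-j/2} k/4 \rfloor$. If $k$ is large, then $m_j \geq \sqrt{k}/6 \geq R$ and $\sum_j m_j \leq k-1$. We take an amplifier of size $m_0$ for the class $\mathcal{P}(2, \infty)$ and, for each $j \geq 1$, an amplifier of size $m_j$ for the class $\mathcal{P}(2^{1-j}, 2^{2-j})$. Each of them has $\alpha m_j \geq c_0 k/10$, so the lower bound in Lemma~\ref{lem:series} is at least
$$ G = \exp\left( \frac{c_0 k}{20 \log R} \right).$$
Let $L$ be the direct sum of these amplifiers and of an identity matrix that brings the number of columns to $k-1$. It has at most $k - 1 + k/4$ rows, and we append zero rows until there are $2k$. Let $v$ consist of the right-hand sides of the amplifiers, followed by zeros. We denote one of the zero rows by $*$ and call the others \emph{idle}. There are at least $3k/4$ idle rows. Let $E$ be the identity, except that $E_{**} = e^k$, and let $A$ be the matrix of Lemma~\ref{lem:transfer}, with $\Lambda$ large enough for the finitely many uses below.

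The matrix $A$ is the sum of $vv^T + I$ and a positive semi-definite matrix of rank $k$. Since $|v_i| \leq 1$, this gives $\tau_k(A) \leq 4k$. It therefore suffices to show that
\begin{equation} \label{eq:goal}
 \|M^{(k)}\|_{\op} \geq \min\{e^k, G^2/2\}
\end{equation}
with probability at least $1 - 4/k$. The index $*$ and the idle indices have no off-diagonal entries in $A$. Thus \eqref{eq:goal} holds if $*$ is never a pivot. It also holds if some idle index is a pivot: for large $\Lambda$, the submatrix on the remaining indices has $k$ eigenvalues of size at least $e^k$, and it receives only $k-1$ updates of rank one.

\emph{Exponents that are not too small.} A fixed $\beta \geq 1/k$, or a schedule as in (3), has all its exponents in $[1, \infty]$ or in one of the intervals $[2^{-j}, 2^{1-j}]$. Row selection goes through the direct summands of $L$ one after another. Given the past, it acts on each of them as a row rule of the same class. We may thus apply Lemma~\ref{lem:transfer} to the fuse $f$ of the matching amplifier. With probability at least $1 - 2 m_j^{-3} \geq 1 - 4/k$, the index $*$ is not among the first $k-1$ pivots and $M^{(k-1)}_{ff} \geq G^2/2$. The last step leaves one of the diagonal entries at $*$ and $f$ unchanged, and \eqref{eq:goal} follows.

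\emph{Very small exponents.} Let $\beta \leq 1/k$. As long as no zero row of $L$ has been used, $*$ is at most $e^{k \beta} \leq e$ times as likely as each idle index. So the probability that $*$ is selected before every idle index is at most $e/(3k/4) \leq 4/k$.

\emph{The alternating rule.} Until an idle index has been used, each uniform step selects one with probability at least $3/8$. Hence \eqref{eq:goal} fails with probability at most $(5/8)^{\lfloor k/2 \rfloor} \leq 4/k$.
\end{proof}

\subsection{The last index.} We turn to upper bounds and begin with $n = k+1$. The idea is that a large loss requires the algorithm to pass many successive tests, and that it fails each of them with a definite probability.

\begin{lemma} \label{lem:last}
Let $0 < \beta < \infty$. There is $C \geq 1$, depending only on $\beta$, such that for every spd $A \in \mathbb{R}^{(k+1) \times (k+1)}$ and every $D \geq 3$,
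$$ \mathbb{P}\left( \tr M^{(k)} \geq (k+1) e^{2k/D + 2} \lambda_{k+1} \right) \leq \exp\left( - k e^{-C D \log^2 D} \right).$$
\end{lemma}

\begin{proof}
Let $w_i^2 = (A^{-1})_{ii}$ with $w_i > 0$, and scale $A$ so that $\max_i w_i = 1$. Then $\lambda_{k+1} \geq 1/\tr A^{-1} \geq 1/(k+1)$. If $J$ is the index left unused after $k$ steps, then $\tr M^{(k)} = w_J^{-2}$. Define the \emph{level} of $i$ to be $\lfloor \log (1/w_i) \rfloor$. It suffices to bound the probability that $J$ has level at least $H = \lceil k/D \rceil$.

Let $M$ be the residual at some stage, restricted to the unused indices, and suppose there are at least two of these. Then $M^{-1}$ is a principal submatrix of $A^{-1}$, and the numbers $\xi_j = w_j \sqrt{M_{jj}}$ are at least 1. We expand $(M M^{-1})_{ii} = 1$ and bound the off-diagonal entries of both factors by their diagonal entries. This gives $\xi_i^2 \leq 1 + \xi_i \sum_{j \neq i} \xi_j$ and hence
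\begin{equation} \label{eq:dominate}
 w_i \sqrt{M_{ii}} \leq 2 \sum_{j \neq i} w_j \sqrt{M_{jj}}.
\end{equation}

\emph{Good levels.} Let $n_a$ be the number of indices of level $a$, let $K = (100 D)^{2\beta}$ and set
$$ F_1(a) = \sum_{u \geq 1} n_{a+u} e^{-u/2}, \qquad F_2(a) = \sum_{u \geq 1} n_{a+u} \log(1 + K e^{-\beta u}).$$
Since $\sum_a n_a = k + 1 \leq 2DH$, we have $\sum_a F_1(a) \leq 4DH$ and $\sum_a F_2(a) \leq \Theta H/4$ for some $\Theta \geq 1$ with $\Theta = \mathcal{O}_{\beta}(D \log^2 D)$. So at least half of the levels $0 \leq a < H$ are \emph{good}, in the sense that $F_1(a) \leq 16 D$ and $F_2(a) \leq \Theta$.

\emph{One test.} Let $a$ be good. Suppose that at some stage $i$ is the only unused index of level at most $a$, and that its level is at most $a - d$, where $d \geq 0$. Every other unused index $j$ has a level $a + u_j$ with $u_j \geq 1$, and $w_j/w_i \leq e^{1 - d - u_j}$. As long as $i$ and some other index are unused, \eqref{eq:dominate} gives
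$$ \sqrt{M_{ii}} \leq 2 e^{1-d} F_1(a) \max_{j \neq i} e^{-u_j/2} \sqrt{M_{jj}}.$$
Raising this to the power $2\beta$, we see that the pivot probabilities satisfy
$$ \pi_i \leq \sum_{j \neq i} \kappa_j \pi_j, \qquad \mbox{where} \quad \kappa_j = K e^{-2\beta d - \beta u_j}.$$
Equivalently, $\sum_{j \neq i} (1 + \kappa_j) \pi_j \geq 1$. By induction on the number of unused indices, the conditional probability of $J = i$ is at least $\prod_j (1 + \kappa_j)^{-1}$, the product being over the unused $j \neq i$. Put $\rho = e^{-\Theta}$. Using $x \leq (1+x) \log (1+x)$ for the second bound, we conclude that the conditional probability that $i$ ever becomes a pivot is at most
\begin{equation} \label{eq:test}
 1 - \rho \qquad \mbox{and also at most} \qquad \sum_j \kappa_j \leq e^{-2\beta d} (1+K) \Theta.
\end{equation}
Choose an integer $\Delta = \mathcal{O}_\beta(\log D)$ with $e^{-2\beta \Delta}(1+K)\Theta \leq 1/4$. For $d = l \Delta$ and $l \geq 1$, the second bound in \eqref{eq:test} is at most $4^{-l}$.

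\emph{Many tests.} Choose good levels $a_1 < \dots < a_N < H$ at mutual distance at least $\Delta$, with $N \geq H/(2\Delta)$. Set $a_0 = -1$ and $a_{N+1} = \infty$, and let group $r$ consist of the indices with level in $(a_{r-1}, a_r]$. Let $\zeta = 1 - \rho/2$. We claim that if $r$ is the first group containing an unused index, then the conditional probability that $J$ lies in group $N+1$ is at most $\zeta^{N+1-r}$.

This is trivial for $r = N+1$, and we use downward induction. Wait until group $r$ contains a single unused index $i$. For $J$ to lie in group $N+1$, the index $i$ must become a pivot, which has probability at most $1 - \rho$. When it does, let $r' > r$ be the first group that still contains an unused index. If $r' > r + l$ with $l \geq 1$, then $i$ was at some stage the only unused index of level at most $a_{r+l}$. By \eqref{eq:test}, applied at the first such stage, the probability that $i$ becomes a pivot with $r' > r+l$ is at most $4^{-l}$. The induction hypothesis and summation by parts bound the probability in the claim by
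$$ \zeta^{N-r} \Big( 1 - \rho + \sum_{l \geq 1} (\zeta^{-l} - \zeta^{1-l}) 4^{-l} \Big) \leq \zeta^{N-r} \big(1 - \rho + (1 - \zeta)\big) = \zeta^{N+1-r},$$
where we used $\zeta \geq 1/2$. This proves the claim. Initially $r = 1$, so $J$ has level at least $H$ with probability at most
\[ \zeta^N \leq \exp\left( - \frac{k e^{-\Theta}}{4 D \Delta} \right) \leq \exp\left( - k e^{-C D \log^2 D} \right). \qedhere \]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}.}
\begin{proof}
Note that $k \geq R$, so $k$ is large when $R_0$ is. For (1), take the amplifier of size $k$ from case (I) of Lemma~\ref{lem:series}, with $q = 2\beta$. Its excess is at most $k/R = n-k$. Add an identity block and zero rows to obtain an $n \times k$ matrix, extend $v$ by zeros and apply Lemma~\ref{lem:transfer} with $E = I$. The resulting matrix has $\tau_k(A) \leq 2n \leq 4k$, while
$$\|M^{(k)}\|_{\op} \geq \frac12 \exp\left(\frac{c_0 k}{\log R}\right)$$
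with probability at least $1 - 2k^{-3}$. Since $\log R \leq \log k$, this proves (1) with $c = c_0/2$.

For (2), let $C$ be as in Lemma~\ref{lem:last} and set
$$ D = \frac{\log R}{4 C (\log \log R)^2}.$$
For large $R$ we have $3 \leq D \leq \log R$ and therefore $e^{-CD\log^2 D} \geq R^{-1/4}$. The residual $M^{(k)}$ depends only on the set $S$ of pivots. Call $S$ bad if
$$ M^{(k)}_{jj} \geq (k+1) e^{2k/D+2} \lambda_{k+1}(A) \qquad \mbox{for some } j \notin S.$$
Fix such $S$ and $j$, and let $A'$ be the principal submatrix on $S \cup \{j\}$. By interlacing, $\lambda_{k+1}(A') \leq \lambda_{k+1}(A)$. Each ordering of $S$ is at least as likely to be the pivot sequence for $A'$ as for $A$, since the Gibbs probabilities have the same numerators and no larger denominators. By Lemma~\ref{lem:last}, applied to $A'$, the set $S$ occurs with probability at most $\exp(-k R^{-1/4})$. The number of possible sets is
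$$ \binom{n}{n-k} \leq \big( e (R+1) \big)^{k/R}.$$
For large $R$, the pivot set is thus bad with probability at most $\exp(-k R^{-1/2}) \leq e^{-\sqrt{k}}$. Otherwise, using $D \leq \log k$,
\[ \tr M^{(k)} \leq k (k+1) e^{2k/D + 2} \lambda_{k+1} \leq e^{3k/D} \lambda_{k+1}. \qedhere \]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}.} We need one inequality for vectors.

\begin{lemma} \label{lem:wedge}
If $\beta \geq 1$ and $x_1, \dots, x_n, y_1, \dots, y_n$ are vectors in a Euclidean space, then
$$ \sum_{i,j} \|x_i \otimes y_j - x_j \otimes y_i\|^{2\beta} \leq 2^{2\beta - 1} \sum_i \|x_i\|^{2\beta} \sum_j \|y_j\|^{2\beta}.$$
\end{lemma}

\begin{proof}
For $\beta = 1$, the right-hand side minus the left-hand side equals
$$ 2 \sum_{i,j} \langle x_i, x_j \rangle \langle y_i, y_j \rangle = 2 \Big\| \sum_i x_i \otimes y_i \Big\|^2 \geq 0.$$
In general, write $\widetilde{x} = \|x\|^{\beta - 1} x$. We use the standard inequality
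$$ \|X - Y\|^{2\beta} \leq 2^{2\beta - 2} \|\widetilde{X} - \widetilde{Y}\|^2.$$
To verify it, fix $a = \|X\|$ and $b = \|Y\|$. As functions of the cosine of the angle between $X$ and $Y$, the left-hand side is convex and the right-hand side is affine. At the two endpoints, the inequality follows from $|a-b|^\beta \leq |a^\beta - b^\beta|$ and $(a+b)^\beta \leq 2^{\beta-1}(a^\beta + b^\beta)$. Since $\widetilde{x \otimes y} = \widetilde{x} \otimes \widetilde{y}$, the Lemma follows from the case $\beta = 1$ applied to $\widetilde{x}_i$ and $\widetilde{y}_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write the current residual $M$ as the Gram matrix of vectors $x_1, \dots, x_n \in \mathbb{R}^n$ and set
$$ \Phi_r(M) = \min_{\dim V = r} \sum_{j=1}^n \dist(x_j, V)^{2\beta}.$$
Let $r \geq 1$, let $V$ be optimal and let $y_j$ be the component of $x_j$ orthogonal to $V$. Pivoting on $i$ replaces each $x_j$ by its component $x_j'$ orthogonal to $x_i$. Choose a unit vector $u \in V$ such that $x_i - y_i$ is a multiple of $u$. The space $V_i = V \cap u^{\perp}$ has dimension $r-1$ and is orthogonal to $x_i$. With $t_j = \langle x_j, u \rangle$ we have $\langle x_i, x_j \rangle = t_i t_j + \langle y_i, y_j \rangle$ and
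\begin{align*}
\|x_i\|^2 \dist(x_j', V_i)^2 &= \|x_i\|^2 (t_j^2 + \|y_j\|^2) - \langle x_i, x_j \rangle^2 \\
&= \|x_i\|^2 \|y_j\|^2 + t_j^2 \|y_i\|^2 + \langle y_i, y_j \rangle^2 - 2 \langle x_i, x_j \rangle \langle y_i, y_j \rangle \\
&\leq \|x_i\|^2 \|y_j\|^2 + \|x_j\|^2 \|y_i\|^2 - 2 \langle x_i, x_j \rangle \langle y_i, y_j \rangle \\
&= \|x_i \otimes y_j - x_j \otimes y_i\|^2.
\end{align*}
The pivot $i$ has probability proportional to $\|x_i\|^{2\beta}$. By Lemma~\ref{lem:wedge}, the next residual $M'$ satisfies $\mathbb{E}\, \Phi_{r-1}(M') \leq 2^{2\beta - 1} \Phi_r(M)$. After $k$ steps,
$$ \mathbb{E} \sum_{i=1}^n (M^{(k)}_{ii})^\beta = \mathbb{E}\, \Phi_0(M^{(k)}) \leq 2^{(2\beta - 1)k} \Phi_k(A) \leq 2^{(2\beta-1)k} \sum_{j > k} \lambda_j^\beta.$$
For the last inequality, take for $V$ the leading $k$-dimensional singular subspace and use that the diagonal of a symmetric matrix is majorized by its eigenvalues. Since $M^{(k)}$ has $n-k$ nonzero diagonal entries, H\"older's inequality gives
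$$ \left( \mathbb{E} (\tr M^{(k)})^\beta \right)^{1/\beta} \leq 2^{(2 - 1/\beta)k} (n-k)^{1 - 1/\beta} \Big( \sum_{j>k} \lambda_j^\beta \Big)^{1/\beta}.$$
If $p \leq \beta$, the left-hand side is at least $(\mathbb{E}\|M^{(k)}\|_p^p)^{1/p}$ and the $\ell^\beta$-norm on the right is at most the $\ell^p$-norm. This proves the first statement.

For $\beta < p$ we use diagonal matrices, as suggested in \cite{stein}. Let $A$ have $k$ diagonal entries equal to 1 and $n-k$ equal to $\varepsilon < 1$. With probability at least $\varepsilon^\beta/n$ the first pivot is one of the small entries, and then an entry equal to 1 survives all $k$ steps. Hence $\mathbb{E}\|M^{(k)}\|_p^p \geq \varepsilon^\beta/n$, while $\sum_{j>k} \lambda_j^p = (n-k)\varepsilon^p$. The ratio is unbounded as $\varepsilon \rightarrow 0$.
\end{proof}

\end{document}
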